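\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{exam}[thm]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cM}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\e}{\varepsilon}
\newcommand{\displ}{\mathrm{displ}}

\begin{document}

\title[Master Equations on Lattices]{Mean Field Games Master Equations on Lattices with Entropic Hamiltonians and Discrete Displacement Monotonicity}
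\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We introduce a displacement monotonicity condition for mean field games without common noise on $\Z^d$ or on a finite box. It comes from the bilinear form of Gangbo, M\'esz\'aros, Mou and Zhang, with the Hessian of $U$ replaced by the matrix with entries $1-\exp(-\nabla_k\nabla_lU)$. When players pay relative entropy with respect to a random walk with state-independent rates, this form obeys an exact dissipation identity. For displacement monotone data we deduce that the master equation has a unique global classical solution. The costs need not be Lasry--Lions monotone, and the rates (on a box, the upward ones) may depend on the population, which makes the Hamiltonian non-separable. On $\Z$ the function $1-e^{-s}$ is optimal; in particular, the plain finite difference version of displacement monotonicity does not imply uniqueness. On $\Z$ we also treat general smooth convex birth--death Hamiltonians, in the separable case and for costs with small second differences.
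\end{abstract}

\maketitle

\section{Introduction}\label{sect-intro}

Let $T>0$ be an arbitrary time horizon. We study games without common noise in which the players move by nearest neighbour jumps in a set $S$, which is either $\Z^d$ or a finite box $\prod_{k=1}^d\{0,\dots,n_k\}$ with $n_k\ge1$. Let $\cP$ be the set of probability measures on $S$. Write $e_{-k}:=-e_k$ and $\nabla_ju(x):=u(x+e_j)-u(x)$ for $j=\pm1,\dots,\pm d$. The game is specified by a terminal cost $G:S\times\cP\to\R$ and a Hamiltonian
\begin{equation}\label{H}
H(x,\mu,u)=\sum_{j:\,x+e_j\in S}h_j\big(\mu,\nabla_ju(x)\big)-F(x,\mu).
\end{equation}
The optimal rate of jump from $x$ to $x+e_j$ is $a_j(x,\mu,u):=-\partial_ph_j(\mu,\nabla_ju(x))$, and $a_j:=0$ if $x+e_j\notin S$. The master equation for $V:[0,T]\times S\times\cP\to\R$ reads
\begin{equation}\label{master}
\left\{\begin{aligned}
&-\partial_tV+H(x,\mu,V)-DV\Big[\sum_{y,j}\mu(y)\,a_j(y,\mu,V)\,(\one_{y+e_j}-\one_y)\Big]=0,\\
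&V(T,x,\mu)=G(x,\mu),
\end{aligned}\right.
\end{equation}
where $D$ is the derivative in $\mu$. Except in Section \ref{sect-general}, the Hamiltonian is \emph{entropic}:
\begin{equation}\label{entropic}
h_j(\mu,p)=\lambda_j(\mu)\,e^{-p}.
\end{equation}
This means that jumping at rate $\alpha$ in the direction $e_j$ costs $\alpha\log(\alpha/\lambda_j)-\alpha$ per unit time. Up to a term that she cannot influence, a player pays relative entropy with respect to the random walk on $\Z^d$ with rates $\lambda_j$, and the box is a state constraint. The Hamiltonian is non-separable as soon as some $\lambda_j$ depends on $\mu$. On a box we allow this only for the upward rates $\lambda_1,\dots,\lambda_d$.

Mean field games go back to Lasry--Lions \cite{LL} and Huang--Malham\'e--Caines \cite{HMC}. On discrete state spaces, the general theory for long horizons rests on the \emph{Lasry--Lions monotonicity} of the costs \cite{BC,BLL,CP,GMWZ,GMS}, unless a regularizing common noise is added \cite{BCCD}. The recent uniqueness theorem of Cecchin, Di Persio and Fraccarolo \cite{CDF} for non-separable finite state games also requires a Lasry--Lions monotone terminal cost, together with a strongly monotone running cost. These hypotheses exclude costs that make players imitate each other.

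On $\R^d$ there is a second theory. Following work of Ahuja \cite{Ah}, Gangbo, M\'esz\'aros, Mou and Zhang \cite{GMMZ} call $G$ \emph{displacement monotone} if
\begin{equation}\label{contform}
\tilde\E\big[\la\partial_{x\mu}G(\xi,\mu,\tilde\xi)\tilde\eta,\eta\ra\big]+\E\big[\la\partial_{xx}G(\xi,\mu)\eta,\eta\ra\big]\ge0,
\end{equation}
where $\xi$ has law $\mu$ and $(\tilde\xi,\tilde\eta)$ is an independent copy of $(\xi,\eta)$. Here convexity in $x$ compensates for imitation. They compute the rate at which this form is dissipated and obtain global classical solutions for non-separable Hamiltonians. Extensions and other monotonicity conditions are found in \cite{BM,BMM,GM,JM,MZ}, and a particle discretization in \cite{MO}. In all these works the players have a continuum of states and can be displaced infinitesimally.

We ask whether this theory has a counterpart on a lattice, where no such displacement exists. The obvious candidate is \eqref{contform} with derivatives replaced by differences, and we show that it does not imply uniqueness of equilibria. The condition that works is
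\begin{equation}\label{discform}
\la DG(\mu)\rho,\rho\ra+\E\Big[\sum_{k,l=1}^d\big(1-e^{-\nabla_k\nabla_lG(\xi,\mu)}\big)\eta_k\eta_l\Big]\ge0,
\end{equation}
where $\rho:=\E\sum_k\eta_k(\one_{\xi+e_k}-\one_\xi)$. The first term is the Lasry--Lions form. The matrix in the second term is non-negative exactly when $e^{-G}$ satisfies the signature condition of the theory of Lorentzian polynomials of Br\"and\'en and Huh \cite{BH}; see Remark \ref{rem-lor}.

Our main result, Theorem \ref{thm-main}, states that \eqref{master}--\eqref{entropic} has a unique global classical solution if the data are $C^1$ with suitable bounds, $G$ satisfies \eqref{discform}, and $H$ is displacement monotone in the sense of Definition \ref{defn-H}. Moreover, $V(t,\cdot,\cdot)$ satisfies \eqref{discform} for all $t$. To our knowledge, this is the first displacement monotonicity theory for games on a discrete state space. The condition on $H$ is tested on the value functions of single players, and we give explicit criteria for it. Examples \ref{ex-herd}--\ref{ex-Z} satisfy all hypotheses for every $T$. None of them has a Lasry--Lions monotone terminal cost, and two are non-separable.

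The proof rests on an exact identity, Theorem \ref{thm-diss}. We attach a vector $\eta_t$ to the equilibrium chain $X_t$. It moves continuously in response to upward rates and jumps in response to downward rates. If $I(t)$ denotes the form \eqref{discform} of $V(t,\cdot,\cdot)$ at $(X_t,\eta_t)$, then
\begin{equation}\label{introid}
\dot I(t)=(\displ H)(\eta_t,\eta_t)-\text{(a sum of squares)},
\end{equation}
with no discretization error. Behind this lies the fact that the shift operators, acting on $e^{-u}$, commute with the reference walk away from the boundary. They take over the role of infinitesimal translations.

Two further results concern $S=\Z$. Theorem \ref{thm-opt} shows that the function $1-e^{-s}$ in \eqref{discform} cannot be replaced by any continuous non-negative function that exceeds it at some $s>0$. Theorem \ref{thm-general} treats separable Hamiltonians with arbitrary smooth, decreasing, uniformly convex $h_{\pm1}$, for costs with small second differences; the weight is then $s/(1+Ks)$. We do not treat common noise or state-dependent reference rates.

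The plan of the proof (complete a square, deduce a Lipschitz bound, continue the local solution) is that of \cite{GMMZ}. The logarithmic transformation for entropic costs is classical, see \cite{To}. Lemma \ref{lem-comm} is a relative of the Bochner and intertwining formulas for birth--death chains in \cite{CDP,CJ}, and controlled Poisson processes were linked to log-concavity in \cite{KL}. A different discrete notion, displacement convexity for a Riemannian metric on $\cP$, is studied in \cite{EM}.

Section \ref{sect-prelim} fixes the notation and discusses \eqref{discform}. Section \ref{sect-H} contains the assumptions, the condition on $H$ and the examples. The identity \eqref{introid} is proved in Section \ref{sect-V}, the Lipschitz bound in Section \ref{sect-Lip}, and the main theorem in Section \ref{sect-global}. Sections \ref{sect-opt} and \ref{sect-general} contain the two results on $\Z$.

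\section{Preliminaries}\label{sect-prelim}

\subsection{Analysis on the lattice}
The indices $k,l$ run through $1,\dots,d$, and $j$ through $\pm1,\dots,\pm d$. Let $\tau_jf(x):=f(x+e_j)$. If $x+e_j\notin S$ we set $\tau_jf(x)=\nabla_jf(x)=0$. We write $\nabla f=(\nabla_1f,\dots,\nabla_df)$. Any two of the $\tau_j$ commute, except that
\begin{equation}\label{chi}
\tau_k\tau_{-k}-\tau_{-k}\tau_k=\chi_k,\qquad \chi_k(x):=\one_{\{x+e_k\in S\}}-\one_{\{x-e_k\in S\}}.
\end{equation}
Put $\beta_k:=-\nabla_k\chi_k$. If $x+e_k\in S$, then $\beta_k(x)=\one_{\{x-e_k\notin S\}}+\one_{\{x+2e_k\notin S\}}$. On $\Z^d$ we have $\chi_k=\beta_k=0$.

Let $T_x$ be the space of $\eta\in\R^d$ with $\eta_k=0$ whenever $x+e_k\notin S$. For $u:S\to\R$ define the symmetric matrices
\[
W^u_{kl}(x):=e^{-\nabla_k\nabla_lu(x)}\one_{\{x+e_k+e_l\in S\}},\qquad \Sigma^u_{kl}(x):=1-W^u_{kl}(x).
\]
They are always regarded as quadratic forms on $T_x$.

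We view $\cP$ as a subset of $\ell^1=\ell^1(S)$. Let $\ell^1_0$ be the subspace of elements with zero sum, and $\la f,\rho\ra:=\sum_xf(x)\rho(x)$. A map $U$ from $\cP$ to a Banach space $Y$ is $C^1$ if there is a norm continuous $DU:\cP\to\mathcal L(\ell^1_0,Y)$ with
\[
U(\mu')-U(\mu)=\int_0^1DU\big(\mu+s(\mu'-\mu)\big)(\mu'-\mu)\,ds .
\]
Fix $\mu_*\in\cP$. We call $U:S\times\cP\to\R$ \emph{regular} if $\nabla U$ is bounded and $\mu\mapsto U(\cdot,\mu)-U(\cdot,\mu_*)$ is a $C^1$ map into $\ell^\infty$ with bounded derivative $DU$. On a box this just says that $U$ is $C^1$ on the closed simplex.

\subsection{The Lasry--Lions monotonicity and the discrete displacement monotonicity}
A pair of random variables $(\xi,\eta)$ is \emph{admissible} if $\xi\in S$, $\eta\in T_\xi$ and $\E|\eta|^2<\infty$. It defines $\rho^{\xi,\eta}\in\ell^1_0$ by
\[
\la f,\rho^{\xi,\eta}\ra=\E[\eta\cdot\nabla f(\xi)],\qquad f\in\ell^\infty .
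\]
When a single pair is under discussion, $\mu$ is the law of $\xi$ and $\rho=\rho^{\xi,\eta}$.

\begin{defn}\label{defn-G}
A regular function $U$ is \emph{displacement monotone} if, for all admissible $(\xi,\eta)$,
\[
(d_xd)_\xi U(\eta,\eta):=\la DU(\mu)\rho,\rho\ra+\E\big[\eta^\top\Sigma^{U(\cdot,\mu)}(\xi)\,\eta\big]\ge0 .
\]
\end{defn}

\begin{rem}\label{rem-lor}
(i) Displacement monotonicity implies $\Sigma^{U(\cdot,\mu)}(x)\ge0$ for all $x$ and $\mu$. If $\mu(x)>0$, take $\eta=\pm z\one_{\{\xi=x\}}$ with $z\in T_x$ and an independent fair sign, so that $\rho=0$. The general case follows by continuity in $\mu$.

(ii) Let $\psi=e^{-u}$, extended by zero outside $S$. By a Schur complement, $\Sigma^u(x)\ge0$ if and only if the quadratic form
\[
\psi(x)z_0^2+2z_0\sum_k\psi(x+e_k)z_k+\sum_{k,l}\psi(x+e_k+e_l)z_kz_l
\]
has exactly one positive eigenvalue, that is, is Lorentzian in the sense of \cite{BH}. For $d=1$ this is convexity of $u$. No result of \cite{BH} is used below.

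(iii) Lasry--Lions monotonicity means that $\la DU(\mu)\rho,\rho\ra\ge0$ on $\ell^1_0$. Together with $\Sigma^U\ge0$ it implies displacement monotonicity. Neither notion contains the other, by (i) and Example \ref{ex-herd}.
\end{rem}

On fine grids, Definition \ref{defn-G} follows from a strict form of \eqref{contform}.

\begin{prop}\label{prop-cont}
Let $g$ be a function on $[0,1]^d\times\cP([0,1]^d)$ whose derivatives $\frac{\delta g}{\delta m}$, $\partial_{xx}g$ and $\partial_{x\mu}g=\partial_x\partial_{\tilde x}\frac{\delta g}{\delta m}$ exist and are continuous. Suppose that its form \eqref{contform} is at least $c\,\E|\eta|^2$ for some $c>0$. On $S=\{0,\dots,n\}^d$ let $G_n(x,\mu):=g(x/n,\mu^n)$, where $\mu^n$ is the image of $\mu$ under $x\mapsto x/n$. Then $G_n$ is displacement monotone for all large $n$.
\end{prop}

\begin{proof}
By uniform continuity, $n^2\la DG_n(\mu)\rho,\rho\ra$ differs from the first term of \eqref{contform} at $(\xi/n,\eta)$ by $o(1)\E|\eta|^2$. Likewise $n^2\Sigma^{G_n}(x)=\partial_{xx}g(x/n,\mu^n)+o(1)$ on $T_x$, uniformly, except for the diagonal entries with $x_k=n-1$. These equal $n^2$ and so are larger. Hence $n^2(d_xd)_\xi G_n(\eta,\eta)\ge(c-o(1))\E|\eta|^2$.
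\end{proof}

\subsection{The master equation and the mean field game system}
Let $F,G$ be regular and put $\bar u_t:=G(\cdot,\mu_*)+(T-t)F(\cdot,\mu_*)$. A \emph{classical solution} of \eqref{master} is a solution $V$ such that $V-\bar u:[0,T]\times\cP\to\ell^\infty$ is $C^1$ and bounded, with $DV$ bounded. On a box this means $V\in C^1$.

The \emph{value function} of a continuous flow $m:[t_0,T]\to\cP$ is the solution $u$, with $u-\bar u\in C^1([t_0,T];\ell^\infty)$, of
\begin{equation}\label{HJ}
\partial_tu_t=H(\cdot,m_t,u_t),\qquad u_T=G(\cdot,m_T).
\end{equation}
The optimally controlled chain has generator $Lf:=\sum_ja_j(\cdot,m_t,u_t)\nabla_jf$, and we write $\cD:=\partial_t+L$. The pair $(m,u)$ is an \emph{equilibrium} from $(t_0,\mu)$ if in addition
\begin{equation}\label{FP}
\dot m_t=L^*m_t,\qquad m_{t_0}=\mu .
\end{equation}

\section{The displacement monotonicity of entropic $H$}\label{sect-H}

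We begin with the regularity of the data.

\begin{assum}\label{assum-reg}
(i) $F$ and $G$ are regular.

(ii) $H$ is given by \eqref{H} and \eqref{entropic}, with $\lambda_j(\mu)=\bar\lambda_je^{\ell_j(\mu)}$. Here $\bar\lambda_j\ge0$ are constants and $\ell_j:\cP\to\R$ are $C^1$ with bounded derivative. If $S$ is a box, then $\ell_{-k}\equiv0$ for all $k$.
\end{assum}

Given $u:S\to\R$ and $\mu\in\cP$, set $\psi:=e^{-u}$ and
\begin{equation}\label{coef}
r_j:=\frac{\tau_j\psi}{\psi},\qquad \omega_k:=1,\qquad \omega_{-k}:=r_kr_{-k},\qquad b_k:=\lambda_{-k}\beta_ke^{\nabla_ku}.
\end{equation}
Thus $a_j=\lambda_jr_j$, and $\omega_{-k}(x)=W^u_{kk}(x-e_k)$ when $x-e_k\in S$.

\begin{lem}\label{lem-value}
Under Assumption \ref{assum-reg}, every continuous flow $m$ has a unique value function $u$, and $\|u_t-\bar u_t\|_\infty\le C$ with $C$ independent of $m$, $t_0$ and $t$. Consequently the non-zero values of $r_j$ and $\omega_j$ are bounded above and away from zero, uniformly over value functions.
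\end{lem}

\begin{proof}
Let $\hat u_t:=G(\cdot,m_T)+\int_t^TF(\cdot,m_s)\,ds$. Then $\hat u-\bar u$ and $\nabla\hat u$ are bounded. In terms of $\phi:=e^{\hat u-u}$, equation \eqref{HJ} becomes $-\partial_t\phi=\sum_j\lambda_je^{-\nabla_j\hat u}\tau_j\phi$ with $\phi_T=1$. This linear equation in $\ell^\infty$ has bounded non-negative coefficients. It therefore has a unique solution, and $1\le\phi\le C$.
\end{proof}

Let $\cU$ be the set of all $u_t$, where $u$ is the value function of some continuous flow on $[t,T]$ and $t\in[0,T]$. The flow need not be an equilibrium.

\begin{defn}\label{defn-H}
$H$ is \emph{displacement monotone} if, for all $u\in\cU$ and all admissible $(\xi,\eta)$,
\begin{equation}\label{displ}
\begin{aligned}
(\displ^u_\xi H)(\eta,\eta):={}&-\la DF(\mu)\rho,\rho\ra-\E\Big[\sum_{k,l}W^u_{kl}\,\nabla_k\nabla_lF\,\eta_k\eta_l+\frac12\sum_kb_k\eta_k^2\Big]\\
&+\frac14\sum_j\big(D\ell_j(\mu)\rho\big)^2\,\E\Big[\frac{a_j}{\omega_j}\Big]\le0 .
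\end{aligned}
\end{equation}
The coefficients are evaluated at $(\xi,\mu)$. On a box the last sum runs over $j>0$ only.
\end{defn}

\begin{assum}\label{assum-mon}
$G$ and $H$ are displacement monotone.
\end{assum}

\begin{rem}\label{rem-H}
(i) Suppose that the rates are constant, $F$ is Lasry--Lions monotone, and each $F(\cdot,\mu)$ is a sum of convex functions of single coordinates. Then \eqref{displ} holds for every $u$. This includes $F=0$.

(ii) The form \eqref{displ} is consistent with the one in \cite{GMMZ}. On $\Z^d$, sample smooth functions $u$, $F$ and $b:\cP(\R^d)\to\R^d$ at mesh $1/n$, and take $\lambda_{\pm k}=\frac{n^2}2e^{\mp b_k/n}$. A formal expansion gives $H-dn^2\to-\frac12\Delta u+\frac12|\partial_xu+b|^2-F$. It also shows that $n^2\displ H$ tends to $\frac14|\E[\partial_\mu b\,\eta]|^2$ minus the form \eqref{contform} of $F$. This is the form of \cite{GMMZ} for the limiting Hamiltonian, with the same constant $\frac14$. We do not use this remark.
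\end{rem}

The next two results make Definition \ref{defn-H} checkable. They are proved in Appendix \ref{sect-app}.

\begin{lem}\label{lem-bounds}
Let Assumption \ref{assum-reg} hold, let $u\in\cU$, and fix $k$.

(i) If $S=\Z^d$ or $\lambda_{-k}=0$, then $\log r_k\le\sup(\nabla_kG)^-+T\sup(\nabla_kF)^-$. If $S=\Z^d$, then also $\log r_{-k}\le\sup(\nabla_kG)^++T\sup(\nabla_kF)^+$.

(ii) Let $\kappa\in[0,1)$ be such that, for all $\mu$ and all $x$ with $x+2e_k\in S$,
\begin{equation}\label{kappa}
\nabla_k\nabla_kG\le-\log(1-\kappa),\qquad \nabla_k\nabla_kF\le2\kappa^2\sqrt{\lambda_k\lambda_{-k}} .
\end{equation}
Then at these points $W^u_{kk}\ge1-\kappa$ if $S=\Z^d$, and $W^u_{kk}\ge(1-\kappa)/2$ if $S$ is a box.

(iii) If $S$ is a box, $\lambda_k\ge\lambda_{-k}$, and $\nabla_kF,\nabla_kG\ge0$ on $\{x_k=n_k-1\}$, then $r_k\le1$ on that set.
\end{lem}

\begin{prop}\label{prop-crit}
Let $S=\Z^d$, let Assumption \ref{assum-reg} hold, and let $G$ be displacement monotone. Suppose that \eqref{kappa} holds for all $k$ with the same $\kappa<1$, and let $\bar a_j$ bound $a_j$ on $S\times\cP\times\cU$. Then $H$ is displacement monotone provided that, for all admissible $(\xi,\eta)$,
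\begin{equation}\label{crit}
\la DF(\mu)\rho,\rho\ra+\E\sum_{k,l}\big(\nabla_k\nabla_lF\,\eta_k\eta_l-\kappa|\nabla_k\nabla_lF\,\eta_k\eta_l|\big)\ge\sum_j\frac{\bar a_j(D\ell_j(\mu)\rho)^2}{4(1-\kappa)} .
\end{equation}
\end{prop}

The following examples satisfy Assumptions \ref{assum-reg} and \ref{assum-mon} for every $T$. On a box, $\bar\mu$ denotes the mean of $\mu$. Its derivative in the direction $\rho^{\xi,\eta}$ is $\E\eta$.

\begin{exam}[Herding on a box]\label{ex-herd}
On any box take $\lambda_j\equiv\lambda>0$ and
\[
G=\tfrac{\alpha_0}2|x-\theta\bar\mu|^2,\qquad F=\tfrac\alpha2|x-\theta\bar\mu|^2,
\]
where $\alpha_0,\alpha>0$ and $0<\theta\le(1-\kappa)/2$ with $\kappa:=\max\{1-e^{-\alpha_0},\sqrt{\alpha/(2\lambda)}\}$. The Lasry--Lions forms are $-\theta\alpha_0|\E\eta|^2$ and $-\theta\alpha|\E\eta|^2$, so both have the wrong sign. The matrix $\Sigma^G$ is diagonal with entries at least $1-e^{-\alpha_0}\ge\alpha_0e^{-\alpha_0}\ge\theta\alpha_0$. Hence $G$ is displacement monotone. By Lemma \ref{lem-bounds}(ii), $\alpha W^u_{kk}\ge\theta\alpha$ when $x_k\le n_k-2$. By Lemma \ref{lem-bounds}(iii), $b_k/2\ge\lambda/2\ge\lambda\kappa^2(1-\kappa)\ge\theta\alpha$ when $x_k=n_k-1$. Therefore $\displ H\le\theta\alpha(|\E\eta|^2-\E|\eta|^2)\le0$.
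\end{exam}

\begin{exam}[A non-separable game on a box]\label{ex-birth}
Take $\lambda_{-k}=0$, $\lambda_k=e^{\ell_k(\bar\mu)}\le1$ and $F=\alpha\,x\cdot\bar\mu$, where $\ell:\R^d\to\R^d$ is $C^1$ and $2\sqrt\alpha$-Lipschitz. Let $G=\frac{\alpha_0}2|x+\mathbf n-\theta\bar\mu|^2$, where $\mathbf n=(n_1,\dots,n_d)$, $\alpha_0>0$ and $0<\theta\alpha_0\le1-e^{-\alpha_0}$. As above, $G$ is displacement monotone but not Lasry--Lions monotone. Both costs are non-decreasing in $x$, so $a_k\le1$ by Lemma \ref{lem-bounds}(i). Hence $\displ H\le-\alpha|\E\eta|^2+\frac14|\ell'(\bar\mu)\E\eta|^2\le0$.
\end{exam}

\begin{exam}[Herding and non-separability on $\Z$]\label{ex-Z}
Fix $n\ge1$. Let $\phi\in C^{1,1}(\R)$ be non-decreasing with $\phi''=\one_{[-2n-2,2n+2]}$. Put $f(x):=\max\{-n,\min\{x,n\}\}$ and $U(x,\mu):=\phi(x-\frac12\la f,\mu\ra)$. Take
\[
G=\tfrac15U,\qquad F=\tfrac2{25}U,\qquad\lambda_{-1}=1,\qquad\lambda_1=e^{\ell(\la f,\mu\ra)},
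\]
with $\ell\in C^1(\R;[0,1])$ and $|\ell'|\le\frac1{11}$. The choice $\xi=0$, $\eta=1$ shows that $U$ is not Lasry--Lions monotone. Let $Y^2:=\E[\nabla\nabla U\,\eta^2]$. Since $\nabla\nabla U=1$ wherever $\nabla f\neq0$, we have $|\la f,\rho\ra|\le Y$. Since $0\le\phi''\le1$,
\[
\nabla\nabla\phi(y)\ge\int_0^1s\,\phi''(y+s)\,ds\ge\tfrac12\big(\nabla\phi'(y)\big)^2 .
\]
Thus $\la DU\rho,\rho\ra\ge-Y^2/\sqrt2$. As $1-e^{-s}\ge0.9s$ on $[0,\frac15]$, $G$ is displacement monotone. Proposition \ref{prop-crit} applies with $\kappa=\frac15$ and $\bar a_1=e$, because $\frac2{25}(\frac45-\frac1{\sqrt2})\ge\frac{5e}{16\cdot121}$.
\end{exam}

\section{The displacement monotonicity of $V$}\label{sect-V}

In this section Assumption \ref{assum-reg} is in force. We fix a continuous flow $m$ and its value function $u$. The coefficients \eqref{coef}, $\lambda_j$ and $F$ are evaluated along $(m_t,u_t)$. The role of $\partial_{x_k}$ is played by
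\[
K_kf:=r_k\nabla_kf .
\]

\begin{lem}\label{lem-comm}
For every $f(t,x)$ that is $C^1$ in $t$,
\begin{align}
\cD r_k&=r_k\nabla_kF-\lambda_{-k}\chi_k,\label{Dr}\\
\cD K_kf&=K_k\cD f+\nabla_kF\,K_kf-\sum_ja_j\nabla_jr_k\,\nabla_jf,\label{DK}\\
K_kr_j&=r_j\nabla_jr_k+\chi_k\one_{\{j=-k\}},\qquad K_kr_l=K_lr_k=-r_kr_l\Sigma^u_{kl}.\label{Kr}
\end{align}
\end{lem}

\begin{proof}
Let $\mathcal A:=\sum_j\lambda_j\tau_j-F$. Equation \eqref{HJ} gives $\cD(g/\psi)=(\partial_t+\mathcal A)g/\psi$ for every $g$. By \eqref{chi}, $\tau_k\mathcal A-\mathcal A\tau_k=\lambda_{-k}\chi_k-(\nabla_kF)\tau_k$. Taking $g=\tau_k(\psi f)$, we find
\[
\cD(r_k\tau_kf)=r_k\tau_k\cD f+r_k\nabla_kF\,\tau_kf-\lambda_{-k}\chi_kf .
\]
The case $f=1$ is \eqref{Dr}. Subtracting $\cD(r_kf)=r_k\cD f+f\cD r_k+\sum_ja_j\nabla_jr_k\nabla_jf$ gives \eqref{DK}. Finally, $r_i\nabla_ir_j=\tau_i\tau_j\psi/\psi-r_ir_j$ for all $i,j\in\{\pm1,\dots,\pm d\}$. Together with \eqref{chi}, this gives \eqref{Kr}.
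\end{proof}

We now construct the displacement process. Let $v\in C^1([t_0,T];\ell^\infty)$, and let $\e_j(t)$ be continuous real functions, with $\e_{-k}=0$ if $S$ is a box. For $\zeta\in\R^d$ put
\[
K_\zeta:=\sum_k\zeta_kK_k,\qquad w_\zeta:=\sum_k\zeta_kr_k,\qquad N_j(t,x,\zeta):=\nabla_j(v-w_\zeta)(x)-\e_j .
\]
Define a Markov process $(X_t,\zeta_t)$, with $\zeta_t\in T_{X_t}$, as follows.
\begin{itemize}
\item $X$ is the chain with generator $L$.
\item Between jumps, $\dot\zeta_k=-\zeta_k\nabla_kF-\lambda_kN_k$ for each $k$ with $X+e_k\in S$.
\item At a jump from $x$ to $x-e_k$, $\zeta_k$ increases by $r_{-k}(x)N_{-k}(t,x,\zeta)$.
\item At a jump from $x$ to $x+e_k$, $\zeta$ is unchanged, except that $\zeta_k$ is set to $0$ if $x+2e_k\notin S$.
\end{itemize}
Let $\cG$ be its generator, including $\partial_t$. The jump rates are bounded and the rules are affine in $\zeta$ with bounded coefficients. Hence second moments stay finite, and Dynkin's formula applies to the quadratic functions of $\zeta$ used below. We always write $\eta_k:=r_k(x)\zeta_k$, so that $K_\zeta f=\eta\cdot\nabla f$. By \eqref{Kr},
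\[
q(t,x,\zeta):=K_\zeta(v-w_\zeta)(x)=\eta\cdot\nabla v(x)+\eta^\top\Sigma^u(x)\eta .
\]

\begin{lem}\label{lem-id}
Let $\varphi:=\sum_ja_j\e_j-\cD v$ and $P:=\sum_{k,l}W^u_{kl}\nabla_k\nabla_lF\,\eta_k\eta_l+\sum_kb_k\eta_k^2$. Then
\begin{align}
\cG(K_\zeta f)&=K_\zeta\cD f+\sum_ja_j(\e_j-\nabla_jv)\nabla_jf,\label{GK}\\
\cG q&=-\sum_ja_j\big(\omega_jN_j^2+\e_jN_j\big)-\eta\cdot\nabla\varphi-P.\label{Gq}
\end{align}
\end{lem}

\begin{proof}
Setting $\zeta_k$ to $0$ at a point where $r_k=0$ changes neither $K_\zeta f$ nor $q$, so we may ignore that rule. Since $r_{-k}(x)K_kf(x-e_k)=-\nabla_{-k}f(x)$, the motion of $\zeta$ contributes
\[
\cM f:=-\sum_k\zeta_k\nabla_kF\,K_kf-\sum_ja_jN_j\nabla_jf
\]
to $\cG(K_\zeta f)$. We add $\cD(K_\zeta f)$, computed from \eqref{DK}, and use $N_j+\nabla_jw_\zeta=\nabla_jv-\e_j$. This gives \eqref{GK}.

For \eqref{Gq}, write $w=w_\zeta$ and apply \eqref{GK} to $f=v-w$, with $\zeta$ frozen inside $w$. The form $K_\zeta w_{\zeta'}$ is symmetric by \eqref{Kr}. So the motion of $\zeta$ inside $w$ adds $-\cM w$, and a jump by $-e_k$ also produces the quadratic term $\Sigma^u_{kk}(x-e_k)N_{-k}^2$. Thus
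\begin{equation}\label{Gq1}
\begin{aligned}
\cG q={}&K_\zeta\cD v-(K_\zeta\cD w+\cM w)\\
&+\sum_ja_j(\e_j-\nabla_jv)(N_j+\e_j)+\sum_ja_j(1-\omega_j)N_j^2 .
\end{aligned}
\end{equation}
By \eqref{Kr} and $\e_{-k}\chi_k=0$,
\[
K_\zeta\cD v=\sum_ja_j\e_j\nabla_jw-\eta\cdot\nabla\varphi .
\]
Next, $K_k(r_l\nabla_lF)=\nabla_lF\,K_lr_k+r_kr_lW^u_{kl}\nabla_k\nabla_lF$ and $K_k\chi_l=-r_k\beta_k\one_{\{k=l\}}$. Hence \eqref{Dr} gives $K_\zeta\cD w=\sum_l\zeta_l\nabla_lF\,K_lw+P$, and so
\[
K_\zeta\cD w+\cM w=P-\sum_ja_jN_j\nabla_jw .
\]
The total coefficient of $a_j$ in \eqref{Gq1} is therefore
\[
(N_j+\e_j)(\nabla_jw+\e_j-\nabla_jv)+(1-\omega_j)N_j^2=-\omega_jN_j^2-\e_jN_j.\qedhere
\]
\end{proof}

Now let $(m,u)$ be an equilibrium. The linearization of \eqref{HJ}--\eqref{FP} is the following system for $(\rho,v)\in C^1([t_0,T];\ell^1_0\times\ell^\infty)$, in which $\e_j:=D\ell_j(m_t)\rho_t$:
\begin{equation}\label{lin}
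\left\{\begin{aligned}
&\cD v=\sum_ja_j\e_j-DF(m_t)\rho_t,\qquad v_T=DG(m_T)\rho_T,\\
&\frac d{dt}\la f,\rho_t\ra=\la Lf,\rho_t\ra+\Big\la\sum_ja_j(\e_j-\nabla_jv)\nabla_jf,\,m_t\Big\ra,\qquad f\in\ell^\infty .
\end{aligned}\right.
\end{equation}
Given a solution, we run the displacement process with these $v$ and $\e_j$, from an admissible pair $(X_{t_0},\eta_{t_0})$ such that $X_{t_0}$ has law $m_{t_0}$. Put $\hat\rho_t:=\rho^{X_t,\eta_t}$ and
\begin{align*}
I(t)&:=\E\,q(t,X_t,\zeta_t)=\la v_t,\hat\rho_t\ra+\E\big[\eta_t^\top\Sigma^{u_t}(X_t)\eta_t\big],\\
\cR(t)&:=\E\Big[\sum_ja_j\omega_j\Big(N_j+\frac{\e_j}{2\omega_j}\Big)^2+\frac12\sum_kb_k\eta_k^2\Big]\ge0 .
\end{align*}
On a box, $\e_{-k}/\omega_{-k}$ is read as $0$. The law of $X_t$ is $m_t$. So by \eqref{GK}, $\la f_t,\rho_t-\hat\rho_t\ra$ is constant for every bounded solution of $\cD f=0$. The maximum principle then gives
\begin{equation}\label{rhohat}
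\|\rho_t-\hat\rho_t\|_1\le\|\rho_{t_0}-\hat\rho_{t_0}\|_1 .
\end{equation}

\begin{thm}\label{thm-diss}
Let Assumption \ref{assum-reg} hold, and let $(\rho,v)$ solve \eqref{lin} along an equilibrium, with $\rho_{t_0}=\hat\rho_{t_0}$. Then $\rho_t=\hat\rho_t$ for all $t$, and
\[
\dot I(t)=(\displ^{u_t}_{X_t}H)(\eta_t,\eta_t)-\cR(t),\qquad I(T)=(d_xd)_{X_T}G(\eta_T,\eta_T).
\]
If Assumption \ref{assum-mon} also holds, then $I(t_0)\ge0$.
\end{thm}

\begin{proof}
The first claim follows from \eqref{rhohat}. In \eqref{Gq} we have $\varphi=DF(m_t)\rho_t$, so $\E[\eta_t\cdot\nabla\varphi]=\la DF(m_t)\rho_t,\hat\rho_t\ra$. Take expectations and use
\[
-\omega_jN_j^2-\e_jN_j=\frac{\e_j^2}{4\omega_j}-\omega_j\Big(N_j+\frac{\e_j}{2\omega_j}\Big)^2 .
\]
This gives the formula for $\dot I$. The formula for $I(T)$ is the terminal condition in \eqref{lin}.
\end{proof}

In Section \ref{sect-global} we shall have $v_{t_0}=DV(t_0,m_{t_0})\rho_{t_0}$, so that $I(t_0)$ is the form $(d_xd)V(t_0,\cdot,\cdot)$.

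\section{The uniform Lipschitz continuity of $V$ in total variation}\label{sect-Lip}

A general variation $\rho_{t_0}\in\ell^1_0$ need not be of the form $\rho^{\xi,\eta}$, because $m_{t_0}$ may vanish. We therefore start the displacement process at zero and treat $\rho-\hat\rho$ as a forcing term. The resulting bound holds up to the boundary of the simplex.

\begin{thm}\label{thm-Lip}
Under Assumptions \ref{assum-reg} and \ref{assum-mon} there is a constant $C_*$, depending only on $T$ and the data, such that every solution of \eqref{lin}, along every equilibrium, satisfies
\[
\sup_{t\in[t_0,T]}\big(\|\rho_t\|_1+\|v_t\|_\infty\big)\le C_*\|\rho_{t_0}\|_1 .
\]
\end{thm}

\begin{proof}
Take $\zeta_{t_0}=0$. Put $\delta:=\|\rho_{t_0}\|_1$, $y(t):=\E|\zeta_t|^2$ and $M:=\sup_t\sqrt{y(t)}<\infty$. By Lemma \ref{lem-value}, $|\zeta_t|$ and $|\eta_t|$ are comparable. By \eqref{rhohat} and the maximum principle for $\cD$,
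\begin{equation}\label{crude}
\|\rho_t\|_1+|\e_j(t)|\le C\big(\delta+\sqrt{y(t)}\big),\qquad\|v_t\|_\infty\le C(\delta+M).
\end{equation}
It therefore suffices to show that $M\le C\delta$.

\emph{Step 1.} We repeat the proof of Theorem \ref{thm-diss}. By \eqref{rhohat}, replacing $\rho$ by $\hat\rho$ in $DF\rho$, $DG\rho$ and $\e_j^2$ causes an error of at most $C\delta(\delta+M)$. Hence $\dot I\le-\cR+C\delta(\delta+M)$ and $I(T)\ge-C\delta(\delta+M)$. Since $I(t_0)=0$,
\begin{equation}\label{Rbound}
\int_{t_0}^T\cR\,dt\le C\delta(\delta+M).
\end{equation}

\emph{Step 2.} The quantity $\cR$ controls $a_jN_j^2$ except for downward jumps from a face $\{x_k=n_k\}$, where $\omega_{-k}=0$. Call $k$ \emph{exceptional} at $x$ if $\bar\lambda_{-k}>0$ and $x+2e_k\notin S$. On $\Z^d$ no index is exceptional. Let $\Psi(x,\zeta)$ be the sum of $\zeta_k^2$ over the non-exceptional $k$, and $y_1:=\E\Psi(X_t,\zeta_t)$. For exceptional $k$, either $\zeta_k=0$ or $\beta_k\ge1$. Thus $y\le y_1+C\cR$.

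A jump by $-e_k$ from $\{x_k=n_k\}$ lands at a point where $k$ is exceptional, so it does not change $\Psi$. Hence
\[
\cG\Psi\le C|\zeta|^2+C\sum_{j:\,\omega_j>0}a_jN_j^2 .
\]
By Lemma \ref{lem-value} and \eqref{crude}, $\dot y_1\le C(y+\cR+\delta^2)\le C(y_1+\cR+\delta^2)$. Gr\"onwall's inequality and \eqref{Rbound} now give
\[
\int_{t_0}^Ty\,dt\le C\delta(\delta+M).
\]

\emph{Step 3.} By \eqref{crude}, $|N_j|\le C(|\zeta|+\delta+M)$ for all $j$, so $\dot y\le C(\delta+M)^2$. Multiply by $y$ and integrate, using $y(t_0)=0$. This gives $M^4\le C\delta(\delta+M)^3$, whence $M\le C\delta$.
\end{proof}

\section{The global well-posedness}\label{sect-global}

We can now prove the main result.

\begin{thm}\label{thm-main}
Let $S$ be $\Z^d$ or a finite box, and let Assumptions \ref{assum-reg} and \ref{assum-mon} hold. Then there is exactly one equilibrium from each $(t_0,\mu)\in[0,T]\times\cP$, and the master equation \eqref{master} has a unique classical solution $V$ on $[0,T]$. Moreover, $V(t,\cdot,\cdot)$ is displacement monotone for every $t$.
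\end{thm}

\begin{proof}
In the unknowns $(m,u-\bar u)\in\cP\times\ell^\infty$, the system \eqref{HJ}--\eqref{FP} is an ordinary differential equation. Its right side is continuous and is $C^1$ in the unknowns. It is bounded on bounded sets, and so is its derivative.

\emph{Step 1. Equilibria.} Call $t_1$ \emph{good} if the following holds for all $t\in[t_1,T]$. There is a unique equilibrium from $(t,\mu)$; it is $C^1$ in $\mu$; and its derivative in a direction $\rho_t$ solves \eqref{lin}. We also require that, with $V(t,\cdot,\mu):=u_t$, the maps $V-\bar u$ and $DV$ be jointly continuous on $[t_1,T]\times\cP$. The time $T$ is good. If $t_1$ is good, then $V(t_1,\cdot,\cdot)$ is $C_*$-Lipschitz in $\mu$ by Theorem \ref{thm-Lip}.

Let $t_1$ be good, $t_0<t_1$ and $\mu\in\cP$. Given $m\in C([t_0,t_1];\cP)$, extend it by the equilibrium flow from $(t_1,m_{t_1})$, and let $u$ be the value function of the extended flow. On $[t_0,t_1]$ it solves \eqref{HJ} with final value $V(t_1,\cdot,m_{t_1})$, and it obeys the bound of Lemma \ref{lem-value}. Let $m'$ be the law of the chain with rates $a_j(\cdot,m_t,u_t)$ started from $\mu$. In the supremum norms, $m\mapsto u$ has Lipschitz constant $C(1+C_*)$, and $(m,u)\mapsto m'$ has Lipschitz constant $C(t_1-t_0)$. So $m\mapsto m'$ is a contraction when $t_1-t_0\le\delta_*$, with $\delta_*>0$ independent of $t_1$. Its fixed points correspond exactly to the equilibria from $(t_0,\mu)$.

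The same estimates, after decreasing $\delta_*$ if necessary, solve the linearized problem on $[t_0,t_1]$ with final condition $v_{t_1}=DV(t_1,m_{t_1})\rho_{t_1}$ by a Neumann series. The solution operator is bounded and depends continuously on the coefficients. The difference of the equilibria from $\mu$ and $\mu'$ solves a problem of this kind, with the coefficients averaged along the segment between them. It is therefore $O(\|\mu'-\mu\|_1)$, and the averaged coefficients converge uniformly as $\mu'\to\mu$. This proves $C^1$ dependence on $\mu$ and identifies the derivative. Rescaling $[t_0,t_1]$ to a fixed interval gives continuity in $t_0$. Hence $(t_1-\delta_*)^+$ is good, and after finitely many steps $0$ is good.

\emph{Step 2. Existence and monotonicity.} Let $(m,u)$ be the equilibrium from $(t,\mu)$. By uniqueness, $V(s,\cdot,m_s)=u_s$ for $s\ge t$. Thus, as $s\downarrow t$,
\[
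V(s,\cdot,\mu)-V(t,\cdot,\mu)=(s-t)\big(H(\cdot,\mu,u_t)-DV(t,\mu)\dot m_t\big)+o(s-t).
\]
The right derivative of $V-\bar u$ in time is therefore continuous, and $V$ is a classical solution. Given an admissible pair $(\xi,\eta)$, apply Theorem \ref{thm-diss} to the derivative of the equilibrium in the direction $\rho^{\xi,\eta}$. This gives $(d_xd)_\xi V(t,\cdot,\cdot)(\eta,\eta)\ge0$.

\emph{Step 3. Uniqueness.} Let $V'$ be any classical solution and $(m,u)$ any equilibrium. By \eqref{master}, \eqref{HJ}, \eqref{FP} and the bound on $DV'$, the function $z_t:=V'(t,\cdot,m_t)-u_t$ satisfies $\|\dot z_t\|_\infty\le C\|z_t\|_\infty$ and $z_T=0$. Hence $z=0$, and so $V'=V$.
\end{proof}

\begin{rem}\label{rem-ver}
The identity $z=0$ in Step 3 does not use Assumption \ref{assum-mon}. It shows that $m$ solves a Lipschitz differential equation determined by $V'$. So the existence of a classical solution always implies uniqueness of equilibria.
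\end{rem}

\section{The optimality of the condition on $G$}\label{sect-opt}

Let $S=\Z$ and $F=0$, and let the rates be constants with $\lambda_1+\lambda_{-1}>0$. Given $\Theta:[0,\infty)\to[0,\infty)$, consider regular functions $G$, convex in $x$, such that
\begin{equation}\label{Theta}
\la DG(\mu)\rho,\rho\ra+\E\big[\Theta\big(\nabla\nabla G(\xi,\mu)\big)\eta^2\big]\ge0\quad\text{for all admissible }(\xi,\eta).
\end{equation}
For $\Theta(s)=1-e^{-s}$, Theorem \ref{thm-main} applies for every $T$. The finite difference version of \eqref{contform} corresponds to $\Theta(s)=s$.

\begin{thm}\label{thm-opt}
In this setting, let $\Theta$ be continuous with $\Theta(s)>1-e^{-s}$ for some $s>0$. Then there is a regular $G$, convex in $x$ and satisfying \eqref{Theta}, with the following property. For every large $T$, some initial measure at time $0$ has at least three equilibria, and \eqref{master} has no classical solution on $[0,T]$.
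\end{thm}

\begin{proof}
Fix $\gamma$ with $1-e^{-s}<\gamma<\Theta(s)$. First let $\pi\propto e^{-sx^2/2}$ on $\Z$ and $f=e^{-sx}$. Shifting the summation index gives $\la f,\pi\ra=e^{s/2}$ and $\la f^2,\pi\ra=e^{2s}$. Hence $\la(\nabla f)^2,\pi\ra=(1-e^{-s})\operatorname{Var}_\pi f$, and for some $\delta>0$,
\begin{equation}\label{var}
\gamma\operatorname{Var}_\pi f>\la(\nabla f)^2,\pi\ra+\delta .
\end{equation}
By dominated convergence, \eqref{var} survives two truncations. We first make $f$ constant on each side of a large interval $[-R,R]$. We then replace $sx^2/2$ by the convex Lipschitz function $G_0$ that agrees with it on a large interval $[-R',R']$, $R'\ge R+2$, and follows its tangent lines outside. From now on $\pi\propto e^{-G_0}$, and we subtract a constant from $f$ so that $\la f,\pi\ra=0$. Define
\[
G(x,\mu):=G_0(x)-\Phi(\mu)f(x),\qquad\Phi(\mu):=\frac{\gamma\,\e\tanh(\la f,\mu\ra/\e)}{\la(\nabla f)^2,\mu\ra+\delta}.
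\]

The set $J:=[-R-1,R]$ contains the supports of $\nabla f$, $\nabla\nabla f$ and $\nabla[(\nabla f)^2]$. By Cauchy--Schwarz, $\la f,\rho\ra^2\le\la(\nabla f)^2,\mu\ra\,\E[\eta^2\one_J(\xi)]$. Therefore
\[
\la DG(\mu)\rho,\rho\ra=-\la f,\rho\ra\,D\Phi(\mu)\rho\ge-(\gamma+C\e)\,\E[\eta^2\one_J(\xi)].
\]
Also $\nabla\nabla G=s+O(\e)$ on $J$, and $\nabla\nabla G=\nabla\nabla G_0\ge0$ off $J$. We fix $\e$ so small that $G$ is convex and \eqref{Theta} holds.

Let $p_T$ be the transition kernel of the reference walk, and start all players at an integer $x_T$ nearest to $(\lambda_{-1}-\lambda_1)T$. For the terminal cost $G_0-bf$, the optimal chain is a Doob transform of the walk, with final law $\pi_{T,b}\propto p_T(x_T,\cdot)e^{-G_0+bf}$. So the equilibria correspond to the fixed points of the bounded continuous function $b\mapsto\Phi(\pi_{T,b})$.

By the local central limit theorem, $\sqrt T\,p_T(x_T,x)$ is uniformly bounded and converges to a positive constant independent of $x$. Hence $\pi_{T,b}\to\pi_b\propto e^{bf}\pi$ in $\ell^1$. The function $b\mapsto\Phi(\pi_b)$ vanishes at $0$, and its derivative there exceeds $1$ by \eqref{var}. So for some $b_0>0$ and all large $T$ we have $\Phi(\pi_{T,b_0})>b_0$ and $\Phi(\pi_{T,-b_0})<-b_0$. There is then a fixed point in each of $(-\infty,-b_0)$, $(-b_0,b_0)$ and $(b_0,\infty)$. The last claim follows from Remark \ref{rem-ver}.
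\end{proof}

\section{General Hamiltonians in dimension one}\label{sect-general}

Without \eqref{entropic}, the dissipation identity acquires error terms. On $\Z$ they can be absorbed by making the weight more concave. We write $\nabla^2=\nabla\nabla$, and $\|\cdot\|$ for the supremum over $\Z\times\cP$.

\begin{thm}\label{thm-general}
Let $S=\Z$ and $R>0$. Let $h_{\pm1}\in C^3(\R)$ be independent of $\mu$, with $h_j'<0<h_j''$ on $[-R,R]$. There is $K\ge1$, depending only on $h_{\pm1}$ and $R$, with the following property. Let $F,G$ be regular and convex in $x$, with
\[
\|\nabla G\|+T\|\nabla F\|\le R,\qquad\bar\sigma:=\|\nabla^2G\|+T\|\nabla^2F\|\le1/K .
\]
Suppose that for all admissible $(\xi,\eta)$,
\[
\la DG(\mu)\rho,\rho\ra+\E\Big[\frac{\nabla^2G\;\eta^2}{1+K\nabla^2G}\Big]\ge0,\qquad
\la DF(\mu)\rho,\rho\ra+\frac{\E[\nabla^2F\,\eta^2]}{(1+K\bar\sigma)^2}\ge0 .
\]
Then equilibria are unique and \eqref{master} has a unique classical solution on $[0,T]$.
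\end{thm}

For $F=0$ the hypotheses do not involve $T$. The theorem covers the quadratic cost $\frac12(\alpha-\lambda)^2$ of jumping at rate $\alpha$, for which $h_j(p)=\frac12p^2-\lambda p$ on $[-R,R]$ when $\lambda>R$.

\begin{proof}
\emph{Step 1. Value functions.} Let $u$ solve \eqref{HJ} and put $\sigma:=\nabla^2u$. Then $\nabla u$ solves a backward Kolmogorov equation with source $\nabla F$, so $|\nabla u|\le R$. This gives global existence and the bound of Lemma \ref{lem-value}. Next,
\[
\partial_t\sigma=A_1+A_{-1}-\nabla^2F,\qquad A_j:=\nabla^2[h_j(\nabla_ju)].
\]
By the mean value theorem, $A_j=\alpha_j\sigma(x)-\alpha_j'\sigma(x+j)$ with bounded $\alpha_j,\alpha_j'>0$, so $\sigma\ge0$. By convexity of $h_j$, $A_j\ge-a_j(x+1)\nabla_j\sigma$, so $\sigma\le\bar\sigma$.

\emph{Step 2. The displacement process.} Write $a=a_1(x)$, $b=a_{-1}(x)$, $a^+=a_1(x+1)$, $b^+=a_{-1}(x+1)$ and $g_j=h_j''(\nabla_ju(x))$. The linearized system is \eqref{lin} with $\e_j=0$ and with $a_j\nabla_jv$ replaced by $g_j\nabla_jv$ in the second line. Let $\eta$ solve $\dot\eta=(b-b^+)\eta-g_1\nabla_1v$ between the jumps of $X$. Let it be multiplied by $a^+/a$ at upward jumps and increased by $g_{-1}\nabla_{-1}v/b$ at downward jumps. Since
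\[
\nabla Lf(x)=a^+\nabla f(x+1)-(a+b^+)\nabla f(x)+b\nabla f(x-1),
\]
we get $\cG(\eta\nabla f)=\eta\nabla\cD f-\sum_jg_j\nabla_jv\nabla_jf$. Thus \eqref{rhohat} holds.

Let $\gamma(s):=s/(1+Ks)$. Put $c:=\gamma(\sigma(x))$, $\sigma_j:=\sigma(x+j)$, $c_j:=\gamma(\sigma_j)$, $\hat a:=(a^+)^2/a$ and $\omega:=1-g_{-1}c_{-1}/b$. For large $K$ we have $\omega\ge\frac12$. Let $N_1:=\nabla_1v+c\eta$ and $N_{-1}:=\nabla_{-1}v-c_{-1}\eta/\omega$. For $q:=\eta\nabla v+c\eta^2$, completing the squares gives
\begin{equation}\label{Gq2}
\cG q=\eta\nabla\cD v-\gamma'(\sigma)\nabla^2F\,\eta^2-g_1N_1^2-g_{-1}\omega N_{-1}^2+(\Phi_1+\Phi_{-1})\eta^2,
\end{equation}
where
\begin{align*}
\Phi_1&:=\gamma'(\sigma)A_1+\hat ac_1-ac+g_1c^2,\\
\Phi_{-1}&:=\gamma'(\sigma)A_{-1}+b(c_{-1}-c)-2(b^+-b)c+g_{-1}c_{-1}^2/\omega .
\end{align*}

\emph{Step 3. The sign of $\Phi_j$.} Put $d_j:=\sigma_j-\sigma$. Let $\mathcal E_j$ denote any term that is $O(\sigma^3+d_j^2)$, with a constant independent of $K$. Taylor's formula gives
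\begin{align*}
A_1&=-\hat ad_1+g_1\sigma^2+\mathcal E_1,&\hat a&=a-2g_1\sigma+O(\sigma^2),\\
A_{-1}&=-bd_{-1}+g_{-1}\sigma^2+\mathcal E_{-1},&b^+&=b+g_{-1}\sigma_{-1}+O(\sigma_{-1}^2).
\end{align*}
We also have $\gamma'(\sigma)\sigma^2=c^2$ and $c^2+c_{-1}^2/\omega=2cc_{-1}+\mathcal E_{-1}$. With $\Delta_j:=c_j-c-\gamma'(\sigma)d_j$, it follows that
\[
\Phi_1=\hat a\Delta_1-2g_1c(\sigma-c)+\mathcal E_1,\qquad
\Phi_{-1}=b\Delta_{-1}-2g_{-1}c(\sigma_{-1}-c_{-1})+\mathcal E_{-1}.
\]
Since $0\le\sigma,\sigma_j\le1/K$,
\[
\Delta_j\le-\tfrac K8d_j^2,\qquad c(\sigma-c)\ge\tfrac K4\sigma^3,\qquad c(\sigma_{-1}-c_{-1})\ge\tfrac K4\sigma\sigma_{-1}^2 .
\]
Moreover $\sigma^3\le2\sigma\sigma_{-1}^2+2d_{-1}^2$, and $\hat a,b,g_j$ are bounded away from zero. Hence $\Phi_{\pm1}\le0$ once $K$ is large in terms of $h_{\pm1}$ and $R$.

\emph{Step 4. Conclusion.} Start from $\eta_{t_0}=0$, and put $\delta:=\|\rho_{t_0}\|_1$ and $M^2:=\sup_t\E\eta_t^2$. We have $\gamma'(\sigma)\ge(1+K\bar\sigma)^{-2}$. So \eqref{Gq2}, \eqref{rhohat} and the hypotheses on $F$ and $G$ give $\int\E[N_1^2+N_{-1}^2]\,dt\le C\delta M$. Since $\frac d{dt}\E\eta^2\le C\,\E[\eta^2+N_1^2+N_{-1}^2]$, we get $M\le C\delta$. This yields the conclusion of Theorem \ref{thm-Lip}. The existence and uniqueness arguments in the proof of Theorem \ref{thm-main} use only that conclusion and the bound from Step 1, so they apply unchanged.
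\end{proof}

\appendix
\section{Proofs of the a priori bounds}\label{sect-app}

\begin{proof}[Proof of Lemma \ref{lem-bounds}]
(i) Here $\lambda_{-k}\chi_k=0$, so \eqref{Dr} gives
\[
r_k(t,x)=\E\Big[r_k(T,X_T)\exp\Big(-\int_t^T\nabla_kF(X_s,m_s)\,ds\Big)\,\Big|\,X_t=x\Big].
\]
Both bounds follow, the second because $r_{-k}(x)=1/r_k(x-e_k)$.

(ii) Write $\omega=\omega_{-k}$ and $S':=\{y:y\pm e_k\in S\}$, which we may assume is non-empty. Let $B\equiv1$ on $\Z^d$. On a box let $B(y):=i/(i+1)$ with $i=\min\{y_k,n_k-y_k\}$. On $S'$ we have $\frac12\le B\le1$ and $B(y\pm e_k)\ge2-1/B(y)$. Off $S'$, both $\omega$ and $B$ vanish. It suffices to show that $\theta(t):=\inf_{S'}\omega/B$ is at least $1-\kappa$. This holds at $t=T$.

For $y\in S'$, equation \eqref{HJ} gives
\[
-\partial_t\log\omega(y)=\sum_j\big[a_j(y+e_k)+a_j(y-e_k)-2a_j(y)\big]-\nabla_k\nabla_kF(y-e_k).
\]
Suppose that $\theta<1-\kappa$ and that the infimum is attained at $y$. For $j\neq\pm k$ with $y+e_j\in S$, the arithmetic--geometric mean inequality bounds the bracket below by $2a_j(y)\big(\sqrt{\omega(y+e_j)/\omega(y)}-1\big)\ge0$. For $j=\pm k$, the bracket equals $a_j(y)$ times
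\[
\omega(y+e_j)+\frac1{\omega(y)}-2\ge\frac{1/\theta-\theta}{B(y)}-2(1-\theta)\ge\frac{(1-\theta)^2}{\omega(y)} .
\]
Since $a_k+a_{-k}\ge2\sqrt{\lambda_k\lambda_{-k}\omega}$ and $\omega(y)\le1$, condition \eqref{kappa} gives $-\partial_t\log\omega(y)\ge0$. On $\Z^d$ the same holds up to $o(1)$ along any minimizing sequence. This suffices because $\omega\in C^1([t_0,T];\ell^\infty)$. Hence $\theta$ cannot fall below $1-\kappa$ as $t$ decreases.

(iii) On $\{x_k=n_k-1\}$ we have $a_k\nabla_kr_k=-\lambda_kr_k^2$ and $a_{-k}\nabla_{-k}r_k+\lambda_{-k}\chi_k\le\lambda_{-k}$. The other jumps stay in this set. So at a maximum point of $r_k$ over the set, \eqref{Dr} gives $-\partial_tr_k\le\lambda_{-k}-\lambda_kr_k^2$. This is non-positive when $r_k\ge1$, and $r_k\le1$ at time $T$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-crit}]
The argument of Remark \ref{rem-lor}(i), applied to \eqref{crit}, shows that for all $x$, $\mu$ and $\eta\in\R^d$,
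\begin{equation}\label{pt}
\sum_{k,l}\nabla_k\nabla_lF\,\eta_k\eta_l\ge\kappa\sum_{k,l}|\nabla_k\nabla_lF\,\eta_k\eta_l| .
\end{equation}
Let $u$ be a value function, and let $\delta(t)\ge0$ be the least number with $\Sigma^{u_t}(x)\ge-\delta(t)\,\mathrm{Id}$ for all $x$. Then $\delta(T)=0$ by Remark \ref{rem-lor}(i). Lemma \ref{lem-bounds}(ii) gives $\Sigma^{u_t}_{kk}\le\kappa$, and therefore $|\Sigma^{u_t}_{kl}|\le\kappa+\delta(t)$. By \eqref{pt}, the quantity $P$ of Lemma \ref{lem-id} satisfies $P\ge-C\delta(t)|\eta|^2$.

Apply \eqref{Gq} with $v=0$ and $\e_j=0$, starting at time $t$ from a point $x$ and a unit vector $\eta$. Then $\E|\eta_s|^2\le C$, and
\[
\eta^\top\Sigma^{u_t}(x)\eta\ge\E\int_t^TP\,ds\ge-C\int_t^T\delta(s)\,ds .
\]
By Gr\"onwall's inequality, $\delta\equiv0$. Thus $|W^u_{kl}-1|\le\kappa$ and $\omega_j\ge1-\kappa$ on $\cU$, and \eqref{crit} implies \eqref{displ}.
\end{proof}

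\begin{thebibliography}{99}

\bibitem{Ah} S. Ahuja, \emph{Wellposedness of mean field games with common noise under a weak monotonicity condition}, SIAM J. Control Optim. 54 (2016).

\bibitem{BM} M. Bansil and A. R. M\'esz\'aros, \emph{Hidden monotonicity and canonical transformations for mean field games and master equations}, arXiv:2403.05426.

\bibitem{BMM} M. Bansil, A. R. M\'esz\'aros and C. Mou, \emph{Global well-posedness of displacement monotone degenerate mean field games master equations}, arXiv:2308.16167.

\bibitem{BCCD} E. Bayraktar, A. Cecchin, A. Cohen and F. Delarue, \emph{Finite state mean field games with Wright--Fisher common noise}, J. Math. Pures Appl. 147 (2021).

\bibitem{BC} E. Bayraktar and A. Cohen, \emph{Analysis of a finite state many player game using its master equation}, SIAM J. Control Optim. 56 (2018).

\bibitem{BLL} C. Bertucci, J.-M. Lasry and P.-L. Lions, \emph{Some remarks on mean field games}, Comm. Partial Differential Equations 44 (2019).

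\bibitem{BH} P. Br\"and\'en and J. Huh, \emph{Lorentzian polynomials}, Ann. of Math. 192 (2020).

\bibitem{CDP} P. Caputo, P. Dai Pra and G. Posta, \emph{Convex entropy decay via the Bochner--Bakry--Emery approach}, Ann. Inst. Henri Poincar\'e Probab. Stat. 45 (2009).

\bibitem{CDF} A. Cecchin, L. Di Persio and N. Fraccarolo, \emph{A uniqueness result for finite-state mean field games with non-separable Hamiltonian}, arXiv:2607.22537.

\bibitem{CP} A. Cecchin and G. Pelino, \emph{Convergence, fluctuations and large deviations for finite state mean field games via the master equation}, Stochastic Process. Appl. 129 (2019).

\bibitem{CJ} D. Chafa\"{\i} and A. Joulin, \emph{Intertwining and commutation relations for birth--death processes}, Bernoulli 19 (2013).

\bibitem{EM} M. Erbar and J. Maas, \emph{Ricci curvature of finite Markov chains via convexity of the entropy}, Arch. Ration. Mech. Anal. 206 (2012).

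\bibitem{GMMZ} W. Gangbo, A. R. M\'esz\'aros, C. Mou and J. Zhang, \emph{Mean field games master equations with nonseparable Hamiltonians and displacement monotonicity}, Ann. Probab. 50 (2022), 2178--2217.

\bibitem{GMWZ} W. Gangbo, S. Munoz, J. Wu and Z. Zhang, \emph{Master equations with an individual noise on finite state graphs}, arXiv:2605.06589.

\bibitem{GMS} D. A. Gomes, J. Mohr and R. R. Souza, \emph{Continuous time finite state mean field games}, Appl. Math. Optim. 68 (2013).

\bibitem{GM} P. J. Graber and A. R. M\'esz\'aros, \emph{On monotonicity conditions for mean field games}, J. Funct. Anal. 285 (2023).

\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst. 6 (2006).

\bibitem{JM} J. Jackson and A. R. M\'esz\'aros, \emph{Unconditional well-posedness of the master equation for monotone mean field games of controls}, arXiv:2601.22845.

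\bibitem{KL} B. Klartag and J. Lehec, \emph{Poisson processes and a log-concave Bernstein theorem}, Studia Math. 247 (2019).

\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math. 2 (2007).

\bibitem{MO} A. R. M\'esz\'aros and Y. A. P. Osborne, \emph{Numerical analysis of first-order mean field games under displacement monotonicity}, arXiv:2606.26853.

\bibitem{MZ} C. Mou and J. Zhang, \emph{Mean field game master equations with anti-monotonicity conditions}, arXiv:2201.10762.

\bibitem{To} E. Todorov, \emph{Efficient computation of optimal actions}, Proc. Natl. Acad. Sci. USA 106 (2009).

\end{thebibliography}

\end{document}
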